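# Finite-Time and Exact Guarantees for Multi-Agent Reinforcement Learning with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a team of agents that must maximise a weighted sum of satisfaction probabilities of temporal logic specifications in an unknown Markov game. The existing actor-critic guarantee for this problem is asymptotic, requires a discount rate that depends on the unknown game, and assumes irreducibility. We give a model-free natural actor-critic algorithm with none of these restrictions. Played in succession while simulation continues, its policies are near-optimal for the true objective. The cost is polynomial and has no explicit dependence on the number of states, the smallest transition probability, or the recurrence time. No learner that stops sampling has such a guarantee, and we determine the necessary growth of simulation with time up to logarithmic factors. The algorithm also outputs fixed policies, which are eventually exactly team-optimal whenever the function approximation error is below a positive threshold. With tables, local parameters attain the team optimum in every game.

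## 1 Introduction

Linear Temporal Logic (LTL) describes tasks that never finish, such as staying safe or repeatedly serving requests. Hammond, Abate, Gutierrez and Wooldridge [11] introduced ALMANAC, a natural actor-critic algorithm for several agents and several weighted LTL specifications. Their Theorem 1 states that it converges to within

$$\sum_j w[j]\sqrt{e^j_{approx}}\,\frac{M^j}{(1-\gamma_V)P^j}$$

of an optimum, where $e^j_{approx}$ is a function approximation error and $M^j,P^j$ are constants. The optimum is global if every agent stores the joint policy, and local if each stores only its own.

That theorem leaves several things open. It gives no rate, and the discount $\gamma_V$ must exceed an unknown threshold. It also assumes that every parametrised policy induces an irreducible chain on the product of the game and the automata. Every such policy then visits every non-empty accepting set infinitely often, so all of them are already optimal. The assumption cannot simply be deleted: if one action violates a safety specification, every softmax policy may satisfy it with probability zero (Appendix B.1).

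### 1.1 Related Work

General LTL objectives are not PAC-learnable [3, 25]. Finite-sample results therefore depend on a further parameter, such as the smallest transition probability [21] or the largest recurrence time of any policy [18]. Wagner et al. [23] obtain nearly matching upper and lower bounds in terms of the largest transient time and the smallest probability inside an end component. These methods are tabular, model-based and single-agent.

Convergence without knowledge of such parameters is known for model-based learners [14, 17, 23]. Recent model-free results cover reachability without non-terminal end components [5] and co-safe LTL [24]. Lee and Ryu [15] analyse tabular policy gradient for total rewards. Voloshin et al. [22] bound the bias of a discounted surrogate by the number of accepting visits on failing runs, which may be unbounded over stochastic policies. With several agents, Adalat et al. [1] give conditional guarantees for finite traces, and Yongacoglu et al. [26] obtain asymptotic team optimality for independent learners with discounted costs.

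We borrow several tools. Stopping at accepting events with small probability is due to Hahn et al. [9], and the use of two discount scales to Bozkurt et al. [4]. Our register of accepting sets adapts the multi-objective construction of Hahn et al. [10]. The actor analysis follows Agarwal et al. [2]. Value-conserving play goes back to Dubins and Savage [7], and varying the horizon while controlling the drift of the value to Mertens and Neyman [16].

### 1.2 Contribution

Our main result, Theorem 1, concerns a new algorithm, BATON. It holds for every finite game, with smooth function approximation and with local or global parameters.

- **A rate for the true objective.** The successive policies of BATON, played one after another, lose $O(2^{-k})$ plus an approximation term if play begins at epoch $k$. The cost of simulation is polynomial and does not involve the worst-case recurrence or transient time.
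- **Exact optimality.** Below a positive threshold on the approximation error, the fixed policies output by BATON eventually have error zero, almost surely.

To our knowledge these are the first finite-time guarantees on the satisfaction probability of full LTL for an actor-critic method with function approximation, even for one agent. Theorem 2 shows that local tables reach the team optimum in every game. Theorem 3 shows that the first guarantee requires simulation to grow at least linearly with real time, and that nearly linear growth suffices.

Sections 2 and 3 set up the problem, Section 4 presents the algorithm, and Section 5 studies the cost of simulation. Appendix A contains the full proofs and Appendix B the examples.

## 2 Preliminaries

Superscripts $i$ and $j$ refer to agents and specifications. For a function $f$ and a distribution $\mu$ on states, we write $f(\mu)=\mathbb E_{x\sim\mu}f(x)$.

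### 2.1 Multi-Agent Reinforcement Learning

A finite *Markov game* has $n$ agents, a finite state space, a finite set of joint actions $\mathcal A=\prod_i\mathcal A^i$, and a transition kernel $P$. We write $Pf(x,a)$ for the expectation of $f$ at the next state. A *strategy* of the team may use history and correlated randomness, whereas a *policy* is memoryless.

With *local parameters*, agent $i$ stores $\theta^i$ and the team plays $\prod_i\pi^i_{\theta^i}(a^i|x)$. With *global parameters*, all agents store the joint policy and share a random seed. This is the case $n=1$, so we treat both together.

### 2.2 Linear Temporal Logic

Fix LTL formulae $\varphi^1,\dots,\varphi^m$ and weights $w[j]\ge0$ summing to one. Put $w(J)=\sum_{j\in J}w[j]$. Translate each $\varphi^j$ into the limit-deterministic Büchi automaton of Sickert et al. [19], with accepting states $F^j$.

As in [11], the *product game* has states $z=(s,q^1,\dots,q^m)$. Each automaton makes at most one $\mathcal E$-transition, during which the game does not move. We give these transitions to agent 1 as extra actions, and read an unavailable one as a fixed ordinary action. Let $\mathrm{acc}(z)=\{j:q^j\in F^j\}$. The payoff of a run is

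$$W=w\big(\{j: j\in\mathrm{acc}(z_t)\text{ for infinitely many }t\}\big).$$

We use two published facts about finite Markov decision processes (MDPs).

- **(F1)** A non-negatively weighted sum of probabilities of $\omega$-regular events is maximised by a finite-memory strategy [6, 8].
- **(F2)** The maximal probability of a formula equals the maximal probability of acceptance in the product with its automaton [19, Theorem 3].

Acceptance implies satisfaction, so every product strategy has $\sum_jw[j]\Pr(\varphi^j)\ge\mathbb EW$. Conversely, take an optimal strategy from (F1) and apply (F2), for each $j$, to the finite chain that it induces. Resolving the $m$ automata side by side gives a product strategy for which $\mathbb EW$ is the LTL optimum. It therefore suffices to maximise $\mathbb EW$.

## 3 Problem Statement

We add $m$ bits of memory to the product.

**Definition 1.** The *register game* has states $x=(z,J)$ with $J\subseteq\{1,\dots,m\}$, initially empty. Each action of agent 1 carries an extra bit $c$, which does not affect $z$. When $z$ moves to $z'$, the register becomes $J\cup\mathrm{acc}(z')$ if $c=0$, and $\mathrm{acc}(z')$ if $c=1$. A step with $c=1$ is a *claim* of value $w(J)$. We write $X$ for the set of reachable states. From now on, $\mathcal A$ and $P$ refer to this game.

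If claims continue forever, an index that is seen only finitely often eventually leaves the register for good. Hence, on every run with infinitely many claims,

$$\limsup(\text{values of the claims})\le W.\tag{1}$$

Let $V^\pi(x)=\mathbb E^\pi_xW$, and let $V^*$ be its supremum over all strategies. As $W$ ignores finite prefixes, $V^*(x)=\max_aPV^*(x,a)$. An action attaining this maximum is *conserving*.

The agents have a simulator that restarts from a distribution $\xi$ on $X$ with least entry $\xi_{\min}>0$. One can always obtain such a $\xi$ from ordinary resets, by playing uniformly for a geometric time. The agents see states, scores and the simulator's coin flips. They need not see each other's actions or parameters.

**Definition 2.** A *continual learner* controls one real run, which is never reset, and may use the simulator between real steps. Its *loss* from an initial distribution $\mu$ is $V^*(\mu)-\mathbb EW$, where the expectation includes the randomness of learning. Its *cost* $\mathrm{Sim}(t)$ is the expected number of simulator steps before the $t$-th real action.

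We seek both a continual learner with small loss and cost, and fixed policies that become optimal. Three quantities govern our bounds, none of which is an input to the algorithm.

**Definition 3.**

- A deterministic policy is *honest* if it uses only conserving actions and claims only where $w(J)\ge V^*(x)$. The *claim time* $M$ is the least number such that some honest policy, from every state, takes at most $M$ expected steps up to and including its first claim.
- The *overclaim* is $K=\sup\mathbb E\sum_{t\ge0}c_t\,(w(J_t)-V^*(x_t))^+$, with the supremum over all strategies and initial states.
- The *recurrence time* $R$ is the maximum, over deterministic policies and initial states, of the expected least $\ell$ such that $x_0,\dots,x_{\ell-1}$ includes a whole recurrent class.

We put $B=2M+K+1$.

**Lemma 1.** $M\le R$ and $K\le R$. In particular, $B\le4R<\infty$.

The claim time concerns a single good policy, like $M^j$ in [11]. The overclaim counts only claims that exceed what any strategy could still achieve. Thus $B$ can be far smaller than $R$: in the games of Section 5, $B\le6$ while $R$ is unbounded.

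## 4 The BATON Algorithm

### 4.1 Trials and Relays

For $L\ge h\ge2$, an *$(h,L)$-trial* is a run of the register game in which an independent three-way coin is tossed after each transition.

- With probability $1/L$ the trial *times out*, with score $Y=-1$.
- With probability $c_t/h$ it is *paid*, and ends with score $Y=w(J_t)$.
- Otherwise it continues.

Let $\tau$ be the number of steps, so that $x_\tau$ is the final state and $\mathbb E\tau\le L$. Let $U^\pi(x)=\mathbb E_x^\pi Y$, with action values $Q^\pi$ and advantages $A^\pi=Q^\pi-U^\pi$. A trial is a discounted MDP, so some deterministic policy $\pi^*$ attains the optimal value $U^*$ in every state.

**Proposition 1.** For every policy $\pi$ and initial distribution $\mu$,

$$U^\pi(\mu)\le\mathbb E^\pi_\mu V^*(x_\tau)+\frac{K+1}{h}-\frac{\mathbb E^\pi_\mu\tau}{L},\qquad U^*(\mu)\ge V^*(\mu)-\frac{2Mh}{L}.$$

If $L=h^2$, then also $\mathbb E^{\pi^*}_\mu\tau\le Bh$.

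A policy with a high score may fail surely if it is played forever. The first inequality shows that it nevertheless ends its trial in a state from which a high payoff is still available. A better-trained policy can then take over.

**Definition 4.** Let $(h_l,L_l)_{l\ge k}$ satisfy $h_{l+1}=2h_l$, and let $(\pi_l)_{l\ge k}$ be independent random policies. Their *relay* plays $\pi_k$ for one $(h_k,L_k)$-trial, then $\pi_{k+1}$ for one $(h_{k+1},L_{k+1})$-trial from the state reached, and so on. We call these trials *legs*. The *hand-over law* $\mu_l$ is the unconditional distribution of the first state of leg $l$.

The agents need only know which leg they are in. Agent 1 can toss the coins and display this alongside the register.

**Proposition 2.** Let $\Delta_l=\mathbb E[U^*(\mu_l)-U^{\pi_l}(\mu_l)]$, computed in the $(h_l,L_l)$-trial.

1. The loss of the relay is at most $\sum_{l\ge k}\big(2Mh_l/L_l+(K+1)/h_l+\Delta_l\big)$.
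2. Suppose $\pi_l$ is trained when first needed, using at most $N_l$ expected simulator steps, where $2N_l\le N_{l+1}\le2^{15}N_l$. Then $\mathrm{Sim}(t)=O(N_{l(t)})$, where $l(t)$ is the least $l\ge k$ with $h_l\ge2t$.

*Proof (Sketch).* By Proposition 1, each leg lowers the expectation of $V^*$ by at most the corresponding summand, and its expected score is close to the value that remains. By (1), the upper limit of the scores is at most $W$. For the cost, late legs are very unlikely to be reached early. ∎

### 4.2 Multi-Agent Natural Actor-Critic

Write $\psi^i_\theta(b|x)=\nabla_{\theta^i}\log\pi^i_{\theta^i}(b|x)$, and let $\Psi$ bound its norm. Fix a radius $\varrho$, and let $\Pi$ denote projection onto the ball $\|v\|\le\varrho$. A subscript $t$ indicates the parameters $\theta_t$.

**Procedure TRAIN$(h,H)$.** Set $T=H^4$, $N=H^8$, $\eta=H^{-2}$ and $\alpha=\varrho/(\Psi(\Psi\varrho+2)\sqrt N)$. For $t=0,\dots,T-1$:

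1. *Critic.* Each agent $i$ in turn sets $v=0$ and repeats the following $N$ times.
   - Draw $x\sim\xi$, a uniform $b\in\mathcal A^i$, and a uniform sign $\varsigma$.
   - Run an $(h,h^2)$-trial from $x$ under $\pi_t$, except that agent $i$ begins with $b$ if $\varsigma=+1$.
   - With $\psi=\psi_t^i(b|x)$, set $v\leftarrow\Pi[v-\alpha(\psi^\top v-2\varsigma Y)\psi]$.

   Let $v_t^i$ be the average of the $N$ values of $v$ at which an update was computed.
2. *Actor.* Each agent sets $\theta^i_{t+1}=\theta^i_t+\eta v^i_t$.

Return $\pi_t$ for a common uniformly random $t<T$.

To *round* a policy $\pi$, each agent draws one uniform number $r^i\in(0,1)$. In every state $x$ it then plays the $r^i$-quantile of $\pi^i(\cdot|x)$, in a fixed order of its actions. The resulting policy $\sigma$ is deterministic, takes one extra number per agent to store, and satisfies $\sigma(x)\sim\pi(\cdot|x)$ for each $x$.

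**Algorithm 1 (BATON).** In epoch $k=1,2,\dots$, with $H=2^k$ and fresh randomness:

1. For each $h\in\{2,4,\dots,H\}$, call TRAIN$(h,H)$ independently $H$ times. Let $\hat\pi_k$ be the first result with $h=H$.
2. Round all $kH$ results independently.
3. Run each rounded policy $H^3$ times from $\xi$, for $2H$ steps. Give each run the mark $w\big(\bigcup_{H\le t<2H}\mathrm{acc}(z_t)\big)$. Let $\sigma_k$ be a policy with the highest average mark.
4. Output $\hat\pi_k$ and $\sigma_k$.

### 4.3 Convergence and Correctness

Fix a call TRAIN$(h,H)$ and an initial distribution $\mu$. Let $\nu_\mu$ be the normalised state-action occupancy of $\pi^*$ in an $(h,h^2)$-trial from $\mu$. Let $\xi^i$ be the product of $\xi$ and the uniform distribution on $\mathcal A^i$. We assume the following conditions, all standard for natural policy gradient [2].

1. Each $\log\pi^i_{\theta^i}(b|x)$ is $\beta$-smooth in $\theta^i$ on the whole Euclidean parameter space, with gradient norm at most $\Psi$.
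2. The initial parameters $\theta_0$ give uniform policies.
3. The relative condition numbers $\kappa_t^i=\sup_v\mathbb E_{\nu_\mu}(v^\top\psi^i_t)^2/\mathbb E_{\xi^i}(v^\top\psi_t^i)^2$, with $0/0=0$, satisfy $\mathbb E\kappa^i_t\le\kappa$. This is required for $\mu=\xi$ and for the hand-over laws of the relay considered.

Condition 3 always holds with $\kappa=\max_i|\mathcal A^i|/\xi_{\min}$. Appendix B.3 gives classes for which $\kappa$ is independent of $|X|$. The policy class may change between epochs, provided that these constants do not. Put

$$C=\sum_i\Big(\log|\mathcal A^i|+\tfrac12\beta\varrho^2+\sqrt{2\kappa}\,(\Psi\varrho+1)\Big).$$

Let $A^i_t(x,b)=\mathbb E_{a^{-i}\sim\pi_t^{-i}}A^{\pi_t}(x,b,a^{-i})$, and let $u^i_t$ minimise $\mathbb E_{\xi^i}(v^\top\psi_t^i-A_t^i)^2$ over $\|v\|\le\varrho$. The *approximation error* of the call is

$$e(h,H,\mu)=\min_{p\in[0,1]^n}\Big(\frac1T\sum_{t<T}\mathbb E\,\mathbb E_{(x,a)\sim\nu_\mu}\Big[A^{\pi_t}(x,a)-\sum_ip^i\,\psi^i_t(a^i|x)^\top u^i_t\Big]\Big)^{+}.$$

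Condition 5 of [11] asks each agent's fit to be close to the joint advantage in mean absolute error. The same requirement for trials bounds $e$, on taking $p$ to be a unit vector. Taking $p=(1,\dots,1)$ shows that it is also enough for the *sum* of the fits to be close, as in value decomposition [20]. For tabular softmax policies with global parameters and $\varrho=\sqrt{|X||\mathcal A|}$, we have $e=0$.

**Lemma 2.** The output $\pi$ of TRAIN$(h,H)$ satisfies

$$\mathbb E[U^*(\mu)-U^\pi(\mu)]\le Bh\,\big(e(h,H,\mu)+C/H^2\big).$$

**Lemma 3.** Suppose a random policy $\pi$ satisfies $\mathbb E[U^*(\xi)-U^\pi(\xi)]\le\xi_{\min}/(2h^2)$ in the $(h,h^2)$-trial. Then, with probability at least $1/2$, its rounding $\sigma$ satisfies $V^\sigma\ge V^*-3R/h$ in every state.

**Theorem 1.** Take any finite Markov game and any weighted LTL specifications, and run BATON with local or global parameters under conditions 1–3. Epoch $k$ uses $O(n2^{15k})$ expected simulator steps, and the following hold.

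**(a)** For any $k$ and any initial distribution $\mu$, consider the relay of $(\hat\pi_l)_{l\ge k}$ with $(h_l,L_l)=(2^l,4^l)$. Put $e_l=e(2^l,2^l,\mu_l)$. Then

$$V^*(\mu)-\mathbb EW\le\frac{2B(1+C)}{2^k}+B\sum_{l\ge k}2^le_l,\qquad\mathrm{Sim}(t)=O\big(n(2^k+t)^{15}\big).$$

**(b)** Let $e_{approx}$ be the supremum of $e(h,H,\xi)$ over all calls, and let $\varepsilon\in(0,1]$. If

$$e_{approx}+C4^{-k}\le2^{-14}\,\xi_{\min}\,\varepsilon^3/R^4,$$

then $V^{\sigma_k}(\xi)\ge V^*(\xi)-\varepsilon$ with probability at least $1-2^{1-2^k}$.

**(c)** There is $e_0>0$, depending only on the game, the weighted specifications and $\xi$, with the following property. If $e_{approx}\le e_0$, then almost surely $V^{\sigma_k}=V^*$ in every state for all sufficiently large $k$.

*Proof (Sketch).* Part (a) combines Proposition 2 and Lemma 2. For (b), Lemmas 2 and 3 show that the calls with $h$ of order $R/\varepsilon$ produce a good rounded policy, and the marks select one that is nearly as good. Part (c) follows because there are finitely many deterministic policies. ∎

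If $e_l\le4^{-l}$, then (a) gives loss $\varepsilon$ at cost $O(n(BC/\varepsilon+t)^{15})$. This cost depends on the game only through $n$, $B$ and $C$. In all three parts the benchmark is the best strategy of the whole team, including when parameters are local.

With local parameters, $e$ includes the interaction between agents, which need not vanish even for tabular policies. In the tabular case a different actor removes it.

**Procedure TABLE$(h,H)$.** Start from any deterministic policy $\pi_0$. For $t=0,\dots,|\mathcal A|H^2-1$, and for each state $x$ in turn:

1. Each agent privately draws a uniform $b^i\in\mathcal A^i$.
2. The team runs $\lceil8H^4\log(2|X||\mathcal A|H^2)\rceil$ pairs of $(h,h^2)$-trials from $x$ under $\pi_t$. In the first trial of each pair, the first action is replaced by $b$.
3. If the first trials outscore the second by more than $H^{-2}$ on average, each agent sets $\pi^i_{t+1}(x)=b^i$. Otherwise $\pi_{t+1}(x)=\pi_t(x)$.

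Return a uniformly random one of the policies $\pi_t$ with $t<|\mathcal A|H^2$.

**Theorem 2.** Suppose the simulator can restart in any chosen state, and replace TRAIN by TABLE. Then in every finite game the loss bound of Theorem 1(a), and parts (b) and (c), hold with $C=8$ and all approximation errors equal to zero. Epoch $k$ costs $\tilde O(|X||\mathcal A|2^{9k})$, and $\mathrm{Sim}(t)=\tilde O(|X||\mathcal A|(2^k+t)^9)$. Each agent stores only $O(|X|)$ of its own actions and $O(1)$ counters.

**Remark.** BATON optimises a different surrogate from ALMANAC, so its approximation error is the analogue of that in [11] rather than the same number. We do not treat the secondary "hasty" objective of [11], and we have not optimised the exponents. Part (a) is informative only if $e_l$ decays, and Appendix B.2 shows that a relay cannot tolerate a fixed positive error. Parts (b) and (c) do tolerate one, at the price of depending on $R$ and $\xi_{\min}$.

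## 5 The Cost of Simulation

The relay never stops training. We now show that this is necessary, using a game from the PAC impossibility results [3, 18, 25].

The game $G_{b,p}$ has the specification $\mathsf G\,\mathit{safe}$, a safe initial state, an absorbing unsafe state, and two moves. Move $b\in\{1,2\}$ crashes into the unsafe state with probability $p\in[0,1]$, and the other move never crashes. Playing the other move is honest and claims within two steps. The only possible overclaim is a single claim after a crash. Thus $B\le6$ for every $p$, whereas $R\ge1/p$ for $p>0$.

**Theorem 3.** Let $\varepsilon\in(0,1]$.

1. Any continual learner with loss at most $\varepsilon$ in all the games $G_{b,p}$ has, when $p=0$,
$$\mathrm{Sim}(t)\ge\Big(\frac1{8\varepsilon}-1\Big)t\quad\text{for every }t\ge1.$$
2. If the simulator can restart in any chosen state, there is a model-based continual learner with loss at most $3B\varepsilon$ in every game and
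$$\mathrm{Sim}(t)=O\big(|X|^3|\mathcal A|^2\varepsilon^{-3}(t+1/\varepsilon)\log^6(t+2)\big).$$

So no finite simulation budget guarantees loss below $1/8$, even when $B\le6$. For a fixed smaller loss, the optimal dependence of the cost on $t$ is linear up to logarithmic factors. We do not know whether a model-free learner with function approximation can attain it.

## A Proofs

We use the performance difference identity [12], which holds for trials because they are discounted MDPs:

$$U^{\pi'}(\mu)-U^\pi(\mu)=\mathbb E^{\pi'}_\mu\sum_{t<\tau}A^\pi(x_t,a_t).\tag{2}$$

We also use a consequence of (1). If a deterministic policy claims at one of its recurrent states $x=(z,J)$, it repeats that claim infinitely often. Hence

$$W\ge w(J)\quad\text{almost surely on runs that visit }x.\tag{3}$$

### Proof of Lemma 1

Let $Z=\{(z,J):w(J)\ge V^*(z,J)\}$ and fix a state $x$. By (F1) there is an optimal strategy from $x$. We may assume that it never claims, since claims do not affect $W$.

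Let $\mathcal F_t$ be the history up to $x_t$. We have $\mathbb E[W|\mathcal F_t]\le V^*(x_t)$, and $V^*(x_t)$ is a supermartingale. Therefore

$$V^*(x)=\mathbb EW\le\mathbb EV^*(x_t)\le V^*(x).$$

So almost surely the strategy uses only conserving actions, and $V^*(x_t)=\mathbb E[W|\mathcal F_t]\to W$. As $V^*$ takes finitely many values, $V^*(x_t)=W$ eventually. The register is never emptied, so also $w(J_t)\ge W$ eventually. Thus $Z$ can be reached from every state by a path of positive probability that uses conserving actions and no claims.

Define a policy as follows. Outside $Z$, play the first action of a shortest such path. In $Z$, play a conserving action and claim. This policy is honest, and each of its recurrent classes meets $Z$. It has therefore claimed by the time it has acted in every state of a recurrent class, so $M\le R$.

For $K$, give each step the reward $c\,(w(J)-V^*(x))^+\in[0,1]$. By (3), a deterministic policy earns nothing in its recurrent states, so its expected total reward is at most $R$. For each discount rate $\gamma<1$ some deterministic policy is optimal, so every strategy has discounted reward at most $R$. Monotone convergence as $\gamma\uparrow1$ gives $K\le R$. Finally, $R\ge1$. ∎

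### Proof of Proposition 1

The event $\{t<\tau\}$ is determined before step $t$. Given the action, the coin is independent of the transition. So the trial times out with probability $\mathbb E\tau/L$, and

$$\mathbb E[Y;\text{paid}]=\frac1h\mathbb E\sum_{t<\tau}c_tw(J_t),\qquad\mathbb E[V^*(x_\tau);\text{paid}]=\frac1h\mathbb E\sum_{t<\tau}c_tPV^*(x_t,a_t).$$

Hence

$$U^\pi(\mu)=\mathbb E[V^*(x_\tau);\text{paid}]+\frac1h\mathbb E\sum_{t<\tau}c_t\big(w(J_t)-PV^*(x_t,a_t)\big)-\frac{\mathbb E\tau}{L}.\tag{4}$$

Each summand is at most

$$c_t\big(w(J_t)-V^*(x_t)\big)^++\big(V^*(x_t)-PV^*(x_t,a_t)\big).$$

The first terms have expected sum at most $K$. The second have expected sum $V^*(\mu)-\mathbb EV^*(x_\tau)\le1$. Since $V^*\ge0$, this proves the first inequality.

Now let $\pi$ be an honest policy attaining $M$. The sum in (4) is non-negative and $V^*(x_t)$ is a bounded martingale. Consequently $\mathbb E[V^*(x_\tau);\text{paid}]\ge V^*(\mu)-\mathbb E\tau/L$, and $U^\pi(\mu)\ge V^*(\mu)-2\mathbb E\tau/L$. The trial survives $r$ claims with probability at most $(1-1/h)^r$, after which the next claim takes at most $M$ expected steps. So $\mathbb E\tau\le Mh$, which proves the second inequality.

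Finally, apply both inequalities to $\pi^*$ and use $\mathbb EV^*(x_\tau)\le V^*(\mu)$. For $L=h^2$ this gives $\mathbb E\tau/h^2\le(2M+K+1)/h$. ∎

### Proof of Proposition 2

Let $Y_l$ be the score of leg $l$. The first state of that leg is independent of $\pi_l$, so $\mathbb EY_l=U^*(\mu_l)-\Delta_l$. Proposition 1 gives

$$V^*(\mu_l)-\frac{2Mh_l}{L_l}-\Delta_l\ \le\ \mathbb EY_l\ \le\ V^*(\mu_{l+1})+\frac{K+1}{h_l}.$$

Let $S$ be the sum in part 1. Chaining these inequalities yields $\mathbb EY_l\ge V^*(\mu_k)-S$ for every $l$.

If infinitely many legs are paid, (1) gives $\limsup_lY_l\le W$. Otherwise $\limsup_lY_l=-1\le W$. The scores are bounded, so the reverse Fatou lemma gives

$$\mathbb EW\ge\mathbb E\limsup_lY_l\ge\limsup_l\mathbb EY_l\ge V^*(\mu_k)-S.$$

For part 2, each step of leg $l$ ends it with conditional probability at most $2/h_l$. So, whatever happened earlier, leg $l(t)+j$ lasts at most $t$ steps with probability at most $2^{-j}$. The policy $\pi_{l(t)+r}$ is therefore needed within $t$ steps with probability at most $2^{-r(r-1)/2}$. This event is independent of its training. Hence

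$$\mathrm{Sim}(t)\le\sum_{k\le l<l(t)}N_l+N_{l(t)}\sum_{r\ge0}2^{15r-r(r-1)/2}=O(N_{l(t)}).\qquad∎$$

### Proof of Lemma 2

**Step 1: the critic.** Condition on $\theta_t$. We have $\mathbb E[2\varsigma Y|x,b]=A^i_t(x,b)$ and $|2\varsigma Y|\le2$. The critic therefore performs projected stochastic gradient descent on

$$f(v)=\tfrac12\mathbb E_{\xi^i}(v^\top\psi^i_t-A^i_t)^2,$$

with unbiased gradients of norm at most $\Lambda=\Psi(\Psi\varrho+2)$. Write $u=u^i_t$. By convexity, an update from $v$ to $v'$ satisfies

$$\mathbb E\big[\|v'-u\|^2\,\big|\,v\big]\le\|v-u\|^2-2\alpha(f(v)-f(u))+\alpha^2\Lambda^2.$$

Summing and applying Jensen's inequality gives $\mathbb Ef(v_t^i)-f(u)\le\varrho\Lambda/\sqrt N\le(\Psi\varrho+1)^2/H^4$.

As $f$ is quadratic and $u$ minimises it over a convex set, $f(v)-f(u)\ge\frac12\mathbb E_{\xi^i}((v-u)^\top\psi^i_t)^2$ on that set. Change measure to $\nu_\mu$, take square roots, and then average over $\theta_t$. Condition 3 and Jensen's inequality give

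$$\mathbb E\,\mathbb E_{\nu_\mu}\big|(v^i_t-u^i_t)^\top\psi^i_t\big|\le\sqrt{2\kappa}\,(\Psi\varrho+1)/H^2.\tag{5}$$

**Step 2: the actor.** By smoothness and $\|v^i_t\|\le\varrho$, for every $x$ and $b$,

$$\log\pi^i_{t+1}(b|x)-\log\pi^i_t(b|x)\ge\eta\,\psi^i_t(b|x)^\top v^i_t-\tfrac12\beta\eta^2\varrho^2.$$

By condition 2, the left sides sum to at most $\log|\mathcal A^i|$. Since $\eta=1/(\eta T)=H^{-2}$,

$$\frac1T\sum_{t<T}\psi^i_t(b|x)^\top v^i_t\le\frac{\log|\mathcal A^i|+\beta\varrho^2/2}{H^2}.\tag{6}$$

**Step 3: the value.** Let $p$ attain the minimum in the definition of $e$, and write

$$A^{\pi_t}=\Big(A^{\pi_t}-\sum_ip^i(u^i_t)^\top\psi^i_t\Big)+\sum_ip^i(u^i_t-v^i_t)^\top\psi^i_t+\sum_ip^i(v^i_t)^\top\psi^i_t.$$

Since $p^i\in[0,1]$, (5) and (6) give $\frac1T\sum_t\mathbb E\,\mathbb E_{\nu_\mu}A^{\pi_t}\le e+C/H^2$. By (2),

$$U^*(\mu)-U^{\pi_t}(\mu)=(\mathbb E_\mu^{\pi^*}\tau)\,\mathbb E_{\nu_\mu}A^{\pi_t}.$$

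Average over $t$ and use $\mathbb E^{\pi^*}_\mu\tau\le Bh$ from Proposition 1. ∎

### Proof of Lemma 3

Let $g=-A^{\pi^*}\ge0$. By (2),

$$U^*(x)-U^\pi(x)=\mathbb E^\pi_x\sum_{t<\tau}g(x_t,a_t)\ge\sum_a\pi(a|x)g(x,a).$$

Since $\sigma(x)\sim\pi(\cdot|x)$, the hypothesis gives $\mathbb E\sum_xg(x,\sigma(x))\le1/(2h^2)$. By Markov's inequality, with probability at least $1/2$ we have $g(x,\sigma(x))\le h^{-2}$ for every $x$.

Fix such a $\sigma$ and an initial state $x$. By (2), $U^*(x)-U^\sigma(x)\le\mathbb E^\sigma_x\tau/h^2$. The right side is exactly the probability of a time-out, which scores $-1$. Therefore

$$\mathbb E^\sigma_x[Y;\text{paid}]=U^\sigma(x)+\mathbb E^\sigma_x\tau/h^2\ge U^*(x)\ge V^*(x)-2M/h.$$

Let the run continue under $\sigma$ after the trial ends. The paid claim is made in a transient state with probability at most $R/h$. If it is made in a recurrent state, then $W\ge Y$ by (3). Hence $V^\sigma(x)\ge V^*(x)-(2M+R)/h$, and $M\le R$ by Lemma 1. ∎

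### Proof of Theorem 1

A call TRAIN$(h,H)$ runs $nH^{12}$ trials, each of expected length at most $h^2$. Summing over the calls of an epoch gives $O(nH^{15})$ steps. Marking uses a further $2kH^5$.

**(a)** The policies $\hat\pi_l$ are independent. Lemma 2 gives $\Delta_l\le B2^le_l+BC2^{-l}$. The $l$-th summand in Proposition 2 is thus at most $B(1+C)2^{-l}+B2^le_l$, and summing proves the loss bound. The cost bound follows from part 2 of that proposition, since $2^{l(t)}\le\max(2^k,4t)$.

**(b)** Let $H=2^k$, and let $h$ be the power of two with $6R/\varepsilon\le h<12R/\varepsilon$. Agent 1 has at least two actions, so $C\ge\log2$. The hypothesis then implies $H\ge12R/\varepsilon$, and so epoch $k$ makes $H$ calls with this $h$. Since $B\le4R$,

$$2Bh^3\le8\cdot12^3R^4/\varepsilon^3\le2^{14}R^4/\varepsilon^3.$$

By Lemma 2, each of these calls satisfies the hypothesis of Lemma 3. They are independent. So, except with probability $2^{-H}$, some rounded policy has $V^\sigma(\xi)\ge V^*(\xi)-\varepsilon/2$.

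Next consider the marks of any deterministic policy $\sigma$. If $x_H$ is recurrent and $x_H,\dots,x_{2H-1}$ covers its class, then the mark equals the payoff $W$ of the continued run almost surely. By Markov's inequality, each of these two requirements fails with probability at most $R/H$. So the expected mark is within $2R/H$ of $V^\sigma(\xi)$.

By Hoeffding's inequality, all $kH$ average marks are within $1/H$ of their expectations, except with probability $2kHe^{-2H}\le2^{-H}$. Every average mark is then within $3R/H$ of the true value. So $\sigma_k$ is within $6R/H\le\varepsilon/2$ of the best rounded policy, which proves (b).

**(c)** There are finitely many deterministic policies. Choose $\varepsilon_0\in(0,1]$ smaller than every positive value of $V^*(\xi)-V^\sigma(\xi)$ among them, and set $e_0=2^{-15}\xi_{\min}\varepsilon_0^3/R^4$.

If $e_{approx}\le e_0$, then (b) applies with $\varepsilon_0$ for all large $k$. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely $V^{\sigma_k}(\xi)=V^*(\xi)$ for all large $k$. Since $V^{\sigma_k}\le V^*$ and $\xi$ has full support, equality holds in every state. ∎

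### Proof of Theorem 2

Put $\delta=H^{-2}$ and $T=|\mathcal A|/\delta$. Let $b_x$ be the joint action drawn for state $x$ in round $t$. Each difference of scores lies in $[-2,2]$ and has mean $A^{\pi_t}(x,b_x)$. Call the round *good* if, for every $x$, the average difference is within $\delta$ of this mean. By Hoeffding's inequality, a round is good except with probability $\delta/|\mathcal A|$.

In a good round, an adopted action has positive advantage and a rejected one has advantage at most $2\delta$. So for every $x$,

$$A^{\pi_t}(x,\pi_{t+1}(x))\ge\max\{0,\,A^{\pi_t}(x,b_x)-2\delta\}.$$

All terms in (2) for $\pi'=\pi_{t+1}$ are then non-negative. Keeping only the first gives

$$U^{\pi_{t+1}}(x)-U^{\pi_t}(x)\ge\mathbb 1[b_x=\pi^*(x)]\,\big(A^{\pi_t}(x,\pi^*(x))-2\delta\big).$$

In any other round this inequality fails by at most $4$. The action $b_x$ is uniform on $\mathcal A$ and independent of $\pi_t$, so

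$$\mathbb E[U^{\pi_{t+1}}(x)-U^{\pi_t}(x)]\ge\big(\mathbb EA^{\pi_t}(x,\pi^*(x))-6\delta\big)/|\mathcal A|.$$

The left sides sum to at most $2$. Hence $\frac1T\sum_t\mathbb EA^{\pi_t}(x,\pi^*(x))\le8\delta$ for every $x$. By (2) and Proposition 1, the output satisfies

$$\mathbb E[U^*(\mu)-U^\pi(\mu)]\le8Bh/H^2\quad\text{for every }\mu.$$

This is Lemma 2 with $e=0$ and $C=8$. Apart from its cost, the proof of Theorem 1 uses TRAIN only through that lemma.

One call costs $\tilde O(|X||\mathcal A|H^6h^2)$, which gives the stated costs as before. An agent needs only its own components of $\pi_t$, $\pi_{t+1}$, the current relay policy and the best candidate so far. For this, the returned index is drawn in advance and candidates are marked one at a time. ∎

### Proof of Theorem 3

**Part 1.** Fix $t$, and let $N=\mathrm{Sim}(t)$ in the game with $p=0$. We may assume that $N$ is finite. Fix the learner's internal randomness. With $p=0$ its behaviour is then determined. Let $n_b$ count the simulated uses of move $b$ in the safe state before the $t$-th real action. Let $t_b$ count the uses of $b$ among the first $t$ real actions, so that $t_1+t_2=t$.

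In $G_{b,p}$, attach an independent crash coin to each simulated and each real use of $b$. Suppose that none of the first $n_b$ simulated coins shows a crash, and one of the first $t_b$ real coins does. Then the learner behaves as for $p=0$ until the real run crashes. This event has probability $q^{n_b}(1-q^{t_b})$, where $q=1-p$.

Now $(1-q^{t_1})+(1-q^{t_2})\ge1-q^t\ge ptq^t$. Average over $b$ and over the internal randomness, and apply Jensen's inequality. Since the optimal value is $1$,

$$\varepsilon\ge\tfrac12\,pt\,q^t\,\mathbb Eq^{n_1+n_2}\ge\tfrac12\,pt\,q^{N+t}.$$

Take $p=1/(2(N+t))$. Bernoulli's inequality gives $q^{N+t}\ge1/2$, so $\varepsilon\ge t/(8(N+t))$, as required.

**Part 2.** Use a relay with $h_l=2^l/\varepsilon$ and $L_l=h_ll^2/\varepsilon$ for $l\ge1$. To train $\pi_l$, take

$$N=\lceil8L_l|X|^2|\mathcal A|\,l^4/\varepsilon^2\rceil$$

fresh samples from each state-action pair. Let $\pi_l$ be optimal for the $(h_l,L_l)$-trial under the empirical kernel $\hat P$.

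Put $D=\sum_{x,a}\mathrm{KL}(\hat P(\cdot|x,a)\,\|\,P(\cdot|x,a))$. Each term is at most the corresponding $\chi^2$-divergence, whose expectation is at most $|X|/N$. So $\mathbb ED\le|X|^2|\mathcal A|/N$.

For every policy, the chain rule bounds the divergence between the laws of a trial under $\hat P$ and under $P$ by $L_lD$. By Pinsker's inequality, the two expected scores differ by at most $\sqrt{2L_lD}$. Hence

$$\Delta_l\le2\,\mathbb E\sqrt{2L_lD}\le\varepsilon/l^2.$$

Proposition 2 bounds the loss by $4M\varepsilon+(K+1)\varepsilon+2\varepsilon\le3B\varepsilon$. Training $\pi_l$ costs $O(|X|^3|\mathcal A|^2\varepsilon^{-3}h_ll^6)$. As $h_{l(t)}\le\max(2/\varepsilon,4t)$ and $l(t)=O(\log(t+2))$, part 2 of Proposition 2 gives the cost bound. ∎

## B Examples

### B.1 Softmax Policies and Patient Values

Consider a safe state with actions *stay* and *leave*, where *leave* enters an absorbing unsafe state. For $\mathsf G\,\mathit{safe}$ the optimum is $1$ and tabular softmax policies have no approximation error. Yet each of them leaves almost surely. Without irreducibility, therefore, the iterates of a softmax actor need not approach the optimal satisfaction probability.

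A second difficulty arises with several specifications. Give $\mathsf G\,\mathit{safe}$ weight $2/3$ and $\mathsf F\neg\mathit{safe}$ weight $1/3$. Suppose the team leaves with probability $p>0$ at each step. The weighted patient value of [11], multiplied by $1-\gamma_V$, is

$$\frac23\cdot\frac{(1-\gamma_V)(1-p)}{1-\gamma_V(1-p)}+\frac13.$$

For every $\gamma_V<1$ this tends to $1$ as $p\downarrow0$, although the true value is $1/3$. The optimal policy $p=0$ scores only $2/3$. Trials avoid this by paying for all specifications in a single claim.

### B.2 A Relay with a Fixed Approximation Error

In $G_{b,p}$ with $p>0$, take policies that choose the move uniformly and choose the claim bit by tabular softmax. For a given state and claim bit, the action values of the two moves differ by at most $2p$. For a sufficiently large constant $\varrho$, the least-squares fit is the average of their advantages, so $e\le p$ in every call. Every relay of such policies nevertheless crashes almost surely. Its loss is $1$, although $B\le6$ and the error is arbitrarily small.

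### B.3 Constants Independent of the Number of States

Let $\pi^i(b|x)\propto\exp(\phi^i(x,b)^\top\theta^i)$, with features in the unit ball of $\mathbb R^d$. Then $\Psi=2$ and $\beta=1$. Suppose that, for every trial and every policy in the class,

$$Q^\pi(x,a)=\sum_i\phi^i(x,a^i)^\top v^i\quad\text{for some }\|v^i\|\le\varrho.$$

Then $A^i=(v^i)^\top\psi^i$ and $A^\pi=\sum_iA^i$, so $e=0$. Tabular softmax with global parameters is the case $n=1$ with indicator features.

For a vector $v$, let $r_v^i(x)=\max_{b,b'}|v^\top(\phi^i(x,b)-\phi^i(x,b'))|$. Then

$$|v^\top\psi^i(b|x)|\le r^i_v(x),\qquad\frac1{|\mathcal A^i|}\sum_b\big(v^\top\psi^i(b|x)\big)^2\ge\frac{r^i_v(x)^2}{2|\mathcal A^i|}.$$

By the Kiefer–Wolfowitz theorem [13], every finite set of vectors $y\in\mathbb R^d$ carries a distribution with $\max_y(v^\top y)^2\le d\,\mathbb E(v^\top y)^2$ for all $v$. Applied to the feature differences, it gives a distribution $q^i$ on $X$ with $\max_xr_v^i(x)^2\le d\,\mathbb E_{q^i}(r_v^i)^2$ for all $v$.

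For any $\xi\ge\frac1{2n}\sum_iq^i$, condition 3 therefore holds for every $\mu$ with $\kappa=4nd\max_i|\mathcal A^i|$. Theorem 1(a) then gives loss $\varepsilon$ at a cost polynomial in $n$, $d$, $\varrho$, $\max_i|\mathcal A^i|$, $B$, $1/\varepsilon$ and $t$, however many states the game has.
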